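\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}
\numberwithin{equation}{section}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}

\newcommand{\bA}{\mathbf A}\newcommand{\bB}{\mathbf B}
\newcommand{\bC}{\mathbf C}\newcommand{\bD}{\mathbf D}
\newcommand{\bF}{\mathbf F}\newcommand{\bG}{\mathbf G}
\newcommand{\bI}{\mathbf I}\newcommand{\bP}{\mathbf P}
\newcommand{\bQ}{\mathbf Q}\newcommand{\bR}{\mathbf R}
\newcommand{\bS}{\widetilde{\mathbf S}}\newcommand{\bT}{\mathbf T}
\newcommand{\bZ}{\mathbf Z}\newcommand{\bu}{\mathbf u}
\newcommand{\bx}{\mathbf x}\newcommand{\by}{\mathbf y}
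\newcommand{\gS}{\boldsymbol\Sigma}
\newcommand{\rE}{\mathrm E}\newcommand{\md}{\mathrm d}\newcommand{\mi}{\mathrm i}
\newcommand{\R}{\mathbb R}\newcommand{\CC}{\mathbb C}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\tr}{tr}\DeclareMathOperator{\supp}{supp}

\title{A direct proof of the central limit theorem for testing\\
the number of spikes in a generalized spiked Fisher matrix}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The test of Wang and Jiang for the number of spikes in a generalized spiked
Fisher matrix rests on a central limit theorem (CLT) for a partial linear
spectral statistic. The known proof combines a theorem on the limits of the
sample spikes with the CLT for general Fisher matrices, which is itself built on
two other CLTs for random matrices. We give a direct proof that uses none of
these results. First, we pass from the population matrix to the sample pencil
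one observation at a time. Along this path the log-determinant is a martingale
plus a second-order correction, so one computation gives both the variance and
the mean. Second, the resulting CLT, applied to cutoff functions, separates the
spikes from the bulk. Finally, the proof shows when the published variance is
valid for non-diagonal populations, and gives the correct parameters in the
remaining cases.
\end{abstract}

\tableofcontents

\section{Introduction}

In a spiked model \cite{Johnstone}, finitely many population eigenvalues stand
apart from all the others. For two populations with covariance matrices $\gS_1$
and $\gS_2$, the relevant eigenvalues are those of $\gS_1\gS_2^{-1}$, whose
sample version is the Fisher matrix $\bF$. The case where every non-spiked
eigenvalue equals one was studied in \cite{WangYao}, and a general non-spiked
spectrum was allowed in \cite{JHH}. For this generalized model, Wang and Jiang
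\cite{WJ} test whether there are $M$ spikes by summing a function $f$ over all
but the $M$ largest eigenvalues of $\bF$. Their main result,
\cite[Theorem 2.1]{WJ}, is the asymptotic normality of this sum.

The known proof has several layers. The last layer is a brief deduction from the
limits of the sample spikes \cite{JHH} and from the CLT of Zheng, Bai and Yao
\cite{ZBY} for the sum over all eigenvalues. That CLT follows the plan of
\cite{Zheng}. One conditions on the second sample and applies the theory of Bai
and Silverstein \cite{BS04}, extended to general fourth moments in \cite{PZ}.
The centering is then random, and its fluctuation requires another CLT
\cite{ZBY13}. The exact separation theorem \cite{BS99} is also used. In the
scheme of \cite{BS04} one truncates the entries, proves finite-dimensional
convergence and tightness of a resolvent process on a contour, and finds the mean
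by a separate expansion. Recent CLTs for related models, such as \cite{Ren,YZ},
are organized in a similar way.

In this paper we prove the theorem directly. From random matrix theory we take
only two first-order facts: the equations for the limiting spectral distribution,
which are needed to state the result, and the Bai--Yin limit of the smallest
eigenvalue. We write the pencil associated with $\bF-z\bI$ as a sum of
independent rank-one matrices. Starting from its deterministic equivalent, we
exchange deterministic summands for random ones, one at a time. This has three
advantages. Firstly, the two samples are handled by a single martingale, and no
truncation of the data matrices is needed. Furthermore, the error of the
deterministic equivalent cancels to first order in each increment of the
log-determinant. A crude Gronwall estimate therefore suffices, and the mean is
read off from the quadratic terms of a logarithm. Finally, the estimates hold
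arbitrarily close to the real axis, so they apply to suitable compactly supported
test functions. This replaces the tightness argument, the exact separation
theorem and the theorem on sample spikes.

Several of the ideas have earlier sources. Adding rank-one terms successively
goes back to \cite{MP}. The closest precedent for our path is the martingale
interpolation by which Cheng and Montanari \cite{CM} obtain deterministic
equivalents in ridge regression; see \cite{SW} for a continuous analogue.
Expanding a log-determinant in logarithms of quadratic forms is Girko's method
\cite{Girko}, and \cite{HLN} proves a martingale CLT for regularized
log-determinants. Locating eigenvalues through smooth test functions is an idea
of \cite{HT}, and our cutoffs are explicit pseudoanalytic extensions in the sense
of \cite{Dynkin}. The deterministic Lemma~\ref{lem:det} adapts arguments from
\cite{SC,WSY}. We have not found the interpolation used before to prove a CLT for
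linear spectral statistics.

The formulas printed in \cite{WJ} need two corrections. Two auxiliary functions
in the mean carry the wrong sign. More importantly, the fourth-moment terms
depend in general on the population eigenvectors, as is known for one sample
\cite{PZ,NY}. We prove the CLT for all population matrices allowed in \cite{WJ},
and determine exactly when the published variance is valid.

Section~\ref{sec2} describes the model, states the theorem and compares it with
the published version. Section~\ref{sec3} concludes. The theorem is proved in
Appendix~\ref{appA}, and the comparison is verified in Appendix~\ref{appB}.

\section{The CLT for a generalized spiked Fisher matrix}\label{sec2}

\subsection{Model formulation}

Let $\mathbf X=(\bx_1,\dots,\bx_{n_1})=(x_{ij})$ and
$\mathbf Y=(\by_1,\dots,\by_{n_2})=(y_{ij})$ have $p$ rows, and put
\[
\bS_1=n_1^{-1}\mathbf X\mathbf X^*,\qquad
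\bS_2=n_2^{-1}\mathbf Y\mathbf Y^*,\qquad
\bF=\bR\bS_1\bR\bS_2^{-1},\qquad \bT=\bR^2 .
\]
The matrix $\bT$ plays the role of $\gS_1\gS_2^{-1}$. We write
$l_1\ge\dots\ge l_p$ for the eigenvalues of $\bF$ and
$\beta_{p,1}\ge\dots\ge\beta_{p,p}$ for those of $\bT$. The first three
assumptions are those of \cite{WJ}.

\begin{assumption}\label{as1}
The double arrays $\{x_{ij}\}$ and $\{y_{ij}\}$ are independent. Each has i.i.d.\
entries with mean $0$, variance $1$ and finite fourth moment. Either the model is
real, and we put $q=1$, or it is complex with $\rE x_{11}^2=\rE y_{11}^2=0$, and
we put $q=0$.
\end{assumption}

\begin{assumption}\label{as2}
As $p\to\infty$, $c_{n1}=p/n_1\to c_1\in(0,\infty)$ and
$c_{n2}=p/n_2\to c_2\in(0,1)$.
\end{assumption}

\begin{assumption}\label{as3}
The matrices $\bR$ are deterministic, Hermitian, non-negative definite and
bounded in norm. The empirical spectral distribution $H_n$ of $\bT$ converges
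weakly to $H$.
\end{assumption}

Set $\beta_x=\rE|x_{11}|^4-q-2$, $\beta_y=\rE|y_{11}|^4-q-2$,
$h^2=c_1+c_2-c_1c_2$, and
\[
g_H(u)=\int\frac{t\,\md H(t)}{t-u},\qquad
\psi(u)=u\,\frac{1-c_1g_H(u)}{1-c_2+c_2g_H(u)} .
\]
Under the null hypothesis, the $M$ largest eigenvalues of $\bT$ are fixed spikes
$\alpha_1>\dots>\alpha_K$ of multiplicities $m_1,\dots,m_K$. We write
$\psi_k=\psi(\alpha_k)$. In \cite{WJ} the spikes are required, in words, to be
much larger than the other eigenvalues, and the corresponding sample eigenvalues
are taken to converge to $\psi_k$. We give this requirement its standard meaning,
that of a distant spike, which is the condition under which that limit is stated
in \cite[Theorem 2.1]{JHH}.

\begin{assumption}\label{as4}
If $M\ge1$, then $\alpha_K>\limsup_p\beta_{p,M+1}$ and $\psi'(\alpha_K)>0$.
\end{assumption}

\subsection{The general case}

Let $F=F^{(c_1,c_2,H)}$ be the limiting spectral distribution (LSD) of $\bF$, let
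$S$ be its support, and let $F_n=F^{(c_{n1},c_{n2},H_n)}$. The centered test
statistic is
\[
W_n=\sum_{j>M}f(l_j)-p\int f\,\md F_n+\sum_{k=1}^K m_kf(\psi_k).
\]
To describe its limit, define for $z\notin S$
\begin{equation}\label{gab}
g(z)=\int\frac{x\,\md F(x)}{x-z},\qquad a=1-c_1g,\qquad b=1-c_2+c_2g,\qquad
\omega(z)=\frac{zb(z)}{a(z)} .
\end{equation}
The function $\omega$ is $-m_0$ in the notation of \cite{WJ,ZBY}. By
Lemma~\ref{lem:det}, it is analytic and injective on $\CC\setminus S$ and omits
$\supp H$.

Let $\mathcal E\supset\supp H$ be the compact set of all limit points, as
$p\to\infty$, of the non-spiked eigenvalues $\beta_{p,j}$, $j>M$. Define the
compact set
\[
S_*=S\cup\{x\in\R\setminus S:\omega(x)\in\mathcal E\}.
\]
When the non-spiked eigenvalues approach $\supp H$, as is usual in a spiked
model, $S_*$ is just $S$. We take $f$ real on the real axis, analytic near $S_*$
and continuous near each $\psi_k$. Let $\mathcal C$ be the positively oriented
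boundary of a small neighborhood of $S_*$, leaving every $\psi_k$ outside.

The eigenvectors of $\bT$ enter through one probability measure $\Pi_n$ on
$\R^2$, defined by
\[
\int\phi_1(s)\phi_2(t)\,\md\Pi_n(s,t)
=\frac1p\sum_{i=1}^p\phi_1(\bT)_{ii}\,\phi_2(\bT)_{ii}.
\]
Both of its marginals equal $H_n$. For a measure $\Pi$, and with
$\omega_i=\omega(z_i)$, put
\[
\Phi(z_1,z_2)=b(z_1)b(z_2)\frac{z_1-z_2}{\omega_1-\omega_2},\qquad
\Xi(z_1,z_2)=\int\frac{\beta_xc_1\,st+\beta_yc_2\,\omega_1\omega_2}
{(s-\omega_1)(t-\omega_2)}\,\md\Pi(s,t),
\]
where $\Phi$ is extended to the diagonal by continuity. Finally, let
\begin{align}
\mu_f(\Pi)&=\frac1{4\pi\mi}\oint_{\mathcal C}f(z)\,
\md\{q\log\Phi(z,z)-\Xi(z,z)\},\label{mean}\\
\nu_f(\Pi)&=\frac1{4\pi^2}\oint_{\mathcal C}\oint_{\mathcal C}f(z_1)f(z_2)\,
\frac{\partial^2\{(1+q)\log\Phi-\Xi\}}{\partial z_1\partial z_2}\,
\md z_1\md z_2.\label{var}
\end{align}

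\begin{theorem}\label{thm}
Let Assumptions \ref{as1} to \ref{as4} hold. Along every subsequence on which
$\Pi_n$ converges weakly to some $\Pi$,
\[
W_n\Rightarrow\mathcal N\big(\mu_f(\Pi),\nu_f(\Pi)\big).
\]
Consequently, if $\liminf\nu_f(\Pi_n)>0$, then along the whole sequence
\[
\nu_f(\Pi_n)^{-1/2}\{W_n-\mu_f(\Pi_n)\}\Rightarrow\mathcal N(0,1).
\]
\end{theorem}

Let $\mu_{f,H}$ and $\nu_{f,H}$ be the values of \eqref{mean} and \eqref{var}
when $\Pi$ is the law of $(t,t)$ with $t\sim H$.

\begin{corollary}\label{cor}
Let Assumptions \ref{as1} to \ref{as4} hold. If
\begin{equation}\label{cond}
\beta_xc_1+\beta_yc_2=0\qquad\text{or}\qquad
\frac1p\sum_{i\ne j}|\bT_{ij}|^2\to0,
\end{equation}
then $W_n\Rightarrow\mathcal N(\mu_{f,H},\nu_{f,H})$. If \eqref{cond} fails and
$f(x)=x$, then $W_n$ does not converge to a normal law of variance $\nu_{f,H}$.
\end{corollary}

\begin{remark}\label{rem}
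The number $\nu_{f,H}$ is the variance given in \cite[Appendix A]{WJ}. The number
$\mu_{f,H}$ is the mean given there, once the leading minus signs in the
definitions of $h_{m_1}$ and $h_{m_2}$ are deleted. Those signs are misprints,
since they conflict with Example 1 of the same paper, which we recover below.
Thus Corollary~\ref{cor} is \cite[Theorem 2.1]{WJ} for every model in which that
statement can hold, and Theorem~\ref{thm} corrects it for the others.
\end{remark}

\begin{example}
Let all entries be random signs, so that $\beta_x=\beta_y=-2$. Let $\bT$ be block
diagonal, made of the spikes and of copies of
$\left(\begin{smallmatrix}2&1\\1&2\end{smallmatrix}\right)$. For $f(x)=x$,
formula \eqref{gap} shows that the limiting variance is
$\nu_{f,H}+2(c_1+c_2)/(1-c_2)^2$.
\end{example}

\subsection{The low-rank case}

When $\gS_1-\gS_2$ has bounded rank, $H=\delta_1$. The only possible limit of
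$\Pi_n$ is then $\delta_{(1,1)}$, so \eqref{cond} holds whatever the eigenvectors
are. In terms of $\gamma=(1-c_2)\omega-1$,
\[
z=\frac{(\gamma+1)(\gamma+h^2)}{(1-c_2)^2\gamma},\qquad
g=-\frac{1-c_2}{\gamma+c_2},\qquad
\Phi=\frac{(1-c_2)(\gamma_1\gamma_2-h^2)}{(\gamma_1+c_2)(\gamma_2+c_2)},
\]
and $\Xi=\beta_xc_1g(z_1)g(z_2)+\beta_yc_2\{g(z_1)-1\}\{g(z_2)-1\}$. The
condition $\psi'(\alpha_K)>0$ becomes $\alpha_K>(1+h)/(1-c_2)$.

\begin{example}
For $f(x)=x$ and $H=\delta_1$, taking residues at infinity gives
\[
\mu_{f,H}=\frac{qc_2}{(1-c_2)^2}+\frac{\beta_yc_2}{1-c_2},\qquad
\nu_{f,H}=\frac{(1+q)h^2}{(1-c_2)^4}+\frac{\beta_xc_1+\beta_yc_2}{(1-c_2)^2},
\]
in agreement with \cite[Example 1]{WJ}.
\end{example}

\section{Conclusion}\label{sec3}

We derived the null distribution of the statistic of \cite{WJ} from one
interpolation between the population and the sample. Its probabilistic content is
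a Gronwall inequality, a second-order expansion of a logarithm and a pair of
linear equations. For non-Gaussian data whose non-spiked covariance structure is
far from diagonal, the test should be standardized by $\mu_f(\Pi_n)$ and
$\nu_f(\Pi_n)$. Estimating these two quantities from the data is a natural next
problem.

\appendix

\section{Proof of Theorem \ref{thm}}\label{appA}

The measures $\Pi_n$ are carried by a fixed compact set, so every subsequence has
a convergent subsequence. We assume from now on that $\Pi_n\to\Pi$ and that $p$
is large.

\subsection{Standard facts}

\paragraph{The LSD.} The measure $F$ is carried by
$[0,(1+\sqrt{c_1})^2(1-\sqrt{c_2})^{-2}\max\supp H]$, and
$\underline F=(1-c_1)\delta_0+c_1F$ is a probability measure. Let $\underline m$
be the Stieltjes transform of $\underline F$, so that $a=-z\underline m$. By
\cite[Theorem 2.1 and Remark 2.1]{ZBY}, for non-real $z$ the point $-m_0(z)$ lies
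in the same open half-plane as $z$, and $z=\psi(-m_0)$ and
$\underline m\,m_0=1-c_2+c_2g_H(-m_0)$. Multiplying these equations gives
$a=1-c_1g_H(-m_0)$. Hence $\omega=-m_0$, and
\begin{equation}\label{lsd}
\Im\omega(z)\,\Im z>0,\qquad g(z)=g_H(\omega(z)),\qquad \psi(\omega(z))=z
\qquad(z\notin\R).
\end{equation}
The same holds for the functions $g_n,a_n,b_n,\omega_n,\psi^{(n)}$ built from
$(c_{n1},c_{n2},H_n)$. Near infinity $\psi$ is injective and
$\omega\sim(1-c_2)z$, so \eqref{gab} and \eqref{lsd} determine $g$. Every weak
limit point of $F_n$ satisfies these equations. Therefore $F_n\to F$, and
$\omega_n\to\omega$ locally uniformly off $\R$.

\paragraph{The smallest eigenvalue.} If $p/m\to c\in(0,1)$, the smallest
eigenvalue of $m^{-1}\sum_{j\le m}\by_j\by_j^*$ tends to $(1-\sqrt c)^2$ in
probability; see \cite{BY} and \cite[Theorem 5.11]{BSbook}.

\paragraph{The martingale CLT.} Let $Y_k$ be a real martingale difference array.
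If $\sum_k\rE_{k-1}Y_k^2$ converges in $L^1$ to a constant $\nu$, and
$\sum_k\rE Y_k^2\mathbf 1\{|Y_k|>t\}\to0$ for all $t>0$, then
$\sum_kY_k\Rightarrow\mathcal N(0,\nu)$ \cite[Theorem 35.12]{Bill}. The case
$\nu=0$ is Chebyshev's inequality.

\paragraph{Quadratic forms.} Let $\bx$ be a column of $\mathbf X$; the same facts
hold for $\mathbf Y$. For deterministic matrices, direct expansion gives
\begin{equation}\label{qf}
\rE(\bx^*\bA\bx-\tr\bA)(\bx^*\bB\bx-\tr\bB)
=\tr\bA\bB+q\tr\bA\bB^{\top}+\beta_x\sum_i\bA_{ii}\bB_{ii}.
\end{equation}
Moreover, with $\|\cdot\|_F$ the Frobenius norm,
\begin{equation}\label{ui}
\big\{|\bx^*\bA\bx-\tr\bA|^2:\ p\ge1,\ \|\bA\|_F\le1\big\}
\quad\text{is uniformly integrable.}
\end{equation}
To see this, let $x_i'$ be the centered version of $x_i\mathbf 1\{|x_i|\le t\}$.
The centered form in $\bx'$ is bounded in $L^4$ by a constant depending only on
$t$ \cite[Lemma B.26]{BSbook}. In the difference of the two centered forms, terms
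belonging to distinct sets $\{i,j\}$ are uncorrelated. So this difference has
$L^2$ norm $O(\|x_1-x_1'\|_{L^4})$, which tends to zero as $t\to\infty$.

\subsection{The centering measure}

\begin{lemma}\label{lem:det}
\textup{(i)} On $\CC\setminus S$, the functions $a$ and $b$ have no zeros, and
$\omega$ is analytic, injective and omits $\supp H$. Hence $\Phi$, $1/\Phi$ and
$\Xi$ are analytic on $(\CC\setminus S)^2$.

\textup{(ii)} $\psi_1>\dots>\psi_K>\max S_*$ and $\omega(\psi_k)=\alpha_k$.

\textup{(iii)} Let $I$ be a sufficiently small interval centered at
$x\in\R\setminus S_*$. For large $p$, $pF_n(I)$ equals $m_k$ if $x=\psi_k$, and
equals $0$ if $x$ is none of the $\psi_k$.
\end{lemma}

\begin{proof}
(i) Off $\R$, $a=-z\underline m$ and $b=\omega a/z$ do not vanish. Let
$x\in\R\setminus S$. A pole of $\omega$ at $x$ would give $g(x)=0$ by
\eqref{lsd}, hence $a(x)=1$, which is absurd. Since $\omega$ preserves both
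half-planes, $\omega'(x)>0$. So $g_H=g\circ\omega^{-1}$ continues analytically
across $\omega(x)$, and $t\,\md H(t)$ vanishes near $\omega(x)$ by Stieltjes
inversion. If $\omega(x)=0$, then $g(x)=1-H(\{0\})\ge0$. In that case $b(x)>0$,
so $x=0$, $g(x)=1$ and $H(\{0\})=0$. Thus always $\omega(x)\notin\supp H$.

Since $c_2a+c_1b=h^2>0$, a zero of $b$ would be a zero of $\omega$, where we just
found $b>0$. A zero of $a$ would then force $x=0$, $g(0)=1$ and $c_1=1$. This
gives $\omega(0)=-1/\int t^{-1}\md F(t)<0$, contradicting $g_H(\omega(0))=1$.
Finally, $\psi(\omega(z))=z$ extends to $\CC\setminus S$ and gives injectivity.

(ii) For $u\ge\alpha_K$ we have $-g_H(u)=\sum_{r\ge1}u^{-r}\int t^r\md H$, and
\begin{equation}\label{dpsi}
(1-c_2+c_2g_H)^2\,\psi'=(1-c_1g_H)(1-c_2+c_2g_H)-h^2u\,g_H'.
\end{equation}
So $\psi'(\alpha_K)>0$ forces $1-c_2+c_2g_H>0$ at $\alpha_K$, and hence on
$[\alpha_K,\infty)$. There $\psi(u)/u$ is a power series in $1/u$ with
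non-negative coefficients, so $\psi$ is convex and $\psi'>0$. Its inverse is
analytic near $[\psi_K,\infty)$ and equals $\omega$ near infinity. Thus
$g_H\circ\psi^{-1}$ continues $g$ across $[\psi_K,\infty)$. This half-line
therefore misses $S$, and on it $\omega=\psi^{-1}\ge\alpha_K>\max\mathcal E$.

(iii) We have $\omega(x)\notin\mathcal E$, and $\omega(x)=\alpha_k$ exactly when
$x=\psi_k$. Let $\mathcal C_x$ be the circle with diameter $I$. If $I$ is small,
then $0\notin\mathcal C_x$, and $\psi^{(n)}\to\psi$ uniformly near
$\omega(\mathcal C_x)$. So for large $p$, $\psi^{(n)}$ is injective near
$\omega(\mathcal C_x)$, with an inverse that is analytic near $\mathcal C_x$ and
converges to $\omega$. This inverse continues $\omega_n$, because
$\psi^{(n)}(\omega_n(z))=z$ and $\omega_n\to\omega$ off $\R$. Hence
$g_n=g_{H_n}\circ\omega_n$ is analytic near $\mathcal C_x$ and converges there to
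$g$. The Stieltjes transform of $F_n$ is $(g_n-1)/z$, and $z=\omega_na_n/b_n$.
Therefore
\[
pF_n(I)=-\frac p{2\pi\mi}\oint_{\omega_n(\mathcal C_x)}
\int\frac{\md H_n(t)}{t-u}\,\md u
-\frac p{2\pi\mi}\oint_{g_n(\mathcal C_x)}(u-1)\,
\md\log\frac{1-c_{n1}u}{1-c_{n2}+c_{n2}u}.
\]
The first term counts the eigenvalues of $\bT$ inside $\omega_n(\mathcal C_x)$,
which is the asserted number. The second is zero: its contour lies in a small
disc about $g(x)$, where the integrand is analytic because $a(x)b(x)\ne0$.
\end{proof}

\subsection{The interpolation}\label{sec:int}

In Sections \ref{sec:int} to \ref{sec:cov} we write $g,a,b,\omega$ for
$g_n,a_n,b_n,\omega_n$; the kernels $\Phi$ and $\Xi$ keep their meaning. Fix $L$
with $S_*\cup\{\psi_k\}\subset(-L+2,L-2)$. Let $z$ range over
$\mathbb D=\{|\Re z|<L,\ 0<|\Im z|<1\}$, and put $\eta=|\Im z|$. The letter
$\kappa$ denotes a bound $C\eta^{-C}$, where $C$ may change from line to line but
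does not depend on $p$, $z$ or any index.

Let $N=n_1+n_2$ and define
\[
(\bu_k,\ \bC_k,\ w_k,\ \theta_k)=
\begin{cases}
(\bR\bx_k/\sqrt{n_1},\ \ \bT/n_1,\ \ 1,\ \ a),&k\le n_1,\\
(\by_{k-n_1}/\sqrt{n_2},\ \ \bI/n_2,\ \ -z,\ \ -zb),&n_1<k\le N.
\end{cases}
\]
Thus $\rE\bu_k\bu_k^*=\bC_k$. Let $\rE_k$ be the conditional expectation given
the first $k$ observations. The interpolation is
\[
\bP_k=\sum_{j\le k}w_j\bu_j\bu_j^*+\sum_{j>k}\theta_j\bC_j,\qquad
\bP_0=a(\bT-\omega\bI),\qquad \bP_N=(\bF-z\bI)\bS_2 .
\]
Put $\bQ=\bP_0^{-1}$. The identity $g=g_{H_n}(\omega)$ says that, for both kinds
of index,
\begin{equation}\label{fix}
\theta_k\tr\bC_k\bQ=1-\theta_k/w_k .
\end{equation}
Let $\bG_k$ be the inverse of the common part of $\bP_{k-1}$ and $\bP_k$, so that
\[
\bP_{k-1}=\bG_k^{-1}+\theta_k\bC_k,\qquad \bP_k=\bG_k^{-1}+w_k\bu_k\bu_k^* .
\]
It depends only on the first $k-1$ observations. Define
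\[
\eps_k=\theta_k(\bu_k^*\bG_k\bu_k-\tr\bC_k\bG_k),\qquad
\delta_k=\theta_k\tr\bC_k(\bG_k-\bQ),\qquad \xi_k=\eps_k+\delta_k .
\]
By \eqref{fix},
\begin{equation}\label{den}
1+w_k\bu_k^*\bG_k\bu_k=(w_k/\theta_k)(1+\xi_k).
\end{equation}

To keep the inverses bounded we stop once. Let
$k_0=n_1+\lfloor(p+n_2)/2\rfloor$ and
\[
\Omega=\Big\{\sum_{n_1<j\le k_0}\bu_j\bu_j^*\succeq\lambda\bI\Big\}.
\]
Let $\Omega_j\subset\Omega$ be the same event with $\bu_j$ omitted from the sum.
By the Bai--Yin theorem and exchangeability, we can fix $\lambda>0$ with
$\min_j\mathrm P(\Omega_j)\to1$. Put $\sigma=N$ on $\Omega$ and $\sigma=k_0$
otherwise. \emph{Every random quantity belonging to step $k$ is understood to be
multiplied by $\mathbf 1\{k\le\sigma\}$.} This factor is determined by the first
$k-1$ observations, so martingale differences remain martingale differences.

\begin{lemma}\label{lem:bd}
For $k\le\sigma$ and $0\le t\le1$, each of $\|\bQ\|$,
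$\|(\bG_k^{-1}+t\theta_k\bC_k)^{-1}\|$, $|\theta_k|^{\pm1}$ and
$|1+t\xi_k|^{-1}$ is at most $\kappa$. On $\Omega_j$, the bound on $\bG_k$
persists if the term $w_j\bu_j\bu_j^*$ is deleted.
\end{lemma}

\begin{proof}
Let $\bar\zeta$ be the unit complex number bisecting the convex cone spanned by
$1$ and $-z$. Then $\Re(\zeta w_j)\ge\kappa^{-1}$ for all $j$. For $x\ge0$ the
number $-z/(x-z)$ lies in this cone, and
\[
a=\int\frac{-z}{x-z}\,\md\underline F_n(x),\qquad
-zb=-z(1-c_{n2})+c_{n2}\int\frac{-z}{x-z}\,x\,\md F_n(x).
\]
So $\Re(\zeta\theta_j)\ge0$ for all $j$, and $\Re(\zeta\theta_j)\ge\kappa^{-1}$
for $j>n_1$. Let $\bP$ be any of the matrices to be inverted. Each summand of
$\zeta\bP$ has non-negative Hermitian part. If $k\le k_0$, the summands with
$j>k_0$ contribute at least $\kappa^{-1}\bI$. If $k>k_0$, those with
$n_1<j\le k_0$ do, by the definition of $\Omega$ or $\Omega_j$. Hence
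$\|\bP^{-1}\|\le\kappa$, and $\bar\zeta\bP^{-1}$ has non-negative Hermitian part.
It follows that
\[
(1+t\xi_k)/\theta_k=1/w_k+t\,\bu_k^*\bG_k\bu_k+(1-t)\tr\bC_k\bQ
\]
has modulus at least $\Re(\bar\zeta/w_k)\ge\kappa^{-1}$. At $t=0$ its modulus is
also at most $\kappa$. This bounds $|\theta_k|^{\pm1}$, and then
$|1+t\xi_k|^{-1}$.
\end{proof}

By \eqref{ui}, it follows that $\rE_{k-1}|\eps_k|^2\le\kappa/p$, and that for
fixed $z$ the variables $p|\eps_k|^2$ are uniformly integrable. Also, in operator
norm,
\begin{equation}\label{res}
(\bG_k^{-1}+t\theta_k\bC_k)^{-1}
=\bG_k-t\theta_k\bG_k\bC_k\bG_k+O(\kappa p^{-2}).
\end{equation}

\begin{lemma}\label{lem:gr}
For deterministic $\bD$,
$\rE|\tr\bD(\bG_k-\bQ)|^2\le e^{\kappa}\|\bD\|_F^2/p$. In particular,
$\rE|\delta_k|^2\le e^{\kappa}/p^2$.
\end{lemma}

\begin{proof}
Let $\rho_k$ be the supremum of the left side over $\|\bD\|_F\le1$. Since
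$\|\bC_k\|_F^2=O(1/p)$, we have $\rE|\delta_k|^2\le\kappa\rho_k/p$. Fix such a
$\bD$, and put
\[
\bZ=\bG_k\bD\bG_k,\qquad d_k=\bu_k^*\bZ\bu_k-(1+\eps_k)\tr\bC_k\bZ .
\]
Then $\|\bZ\|_F\le\kappa$ and $|\tr\bC_k\bZ|\le\kappa p^{-1/2}$. Moreover,
$\rE_{k-1}d_k=0$ and $\rE_{k-1}|d_k|^2\le\kappa p^{-2}$. The Sherman--Morrison
formula, \eqref{den} and \eqref{res} give
\[
Y_k:=\tr\bD(\bP_k^{-1}-\bP_{k-1}^{-1})
=-\theta_k\frac{d_k-\delta_k\tr\bC_k\bZ}{1+\xi_k}+O(\kappa p^{-3/2}).
\]
To bound the conditional mean, write $d_k/(1+\xi_k)=d_k-d_k\xi_k/(1+\xi_k)$ and
use the Cauchy--Schwarz inequality. We obtain
\[
\rE_{k-1}|Y_k|^2+p\,|\rE_{k-1}Y_k|^2\le\kappa(p^{-2}+|\delta_k|^2).
\]
On $\{k\le\sigma\}$ we have
$\tr\bD(\bG_k-\bQ)=\sum_{j<k}Y_j+O(\kappa p^{-1/2})$. Split the sum into a
martingale and a sum of at most $N$ conditional means. This yields
\[
\rho_k\le\frac\kappa p+\frac\kappa p\sum_{j<k}\rho_j,
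\]
and hence $\rho_k\le(\kappa/p)(1+\kappa/p)^N\le e^\kappa/p$.
\end{proof}

\subsection{The log-determinant}

Put $v_k(z_1,z_2)=\theta_k(z_1)\theta_k(z_2)\tr\bC_k\bG_k(z_1)\bC_k\bG_k(z_2)$
and
\[
V_n=\sum_kv_k,\qquad
\Gamma_n(z_1,z_2)=\sum_k\rE_{k-1}\eps_k(z_1)\eps_k(z_2).
\]
The functions $pv_k$, $V_n$ and $\Gamma_n$ are analytic on $\mathbb D^2$ and
bounded by $\kappa(z_1)\kappa(z_2)$.

\begin{lemma}\label{lem:log}
There is a random analytic function $L_n$ on $\mathbb D$ such that
\begin{align}
L_n'(z)&=p\int\frac{\md F_n(x)}{x-z}-\tr(\bF-z\bI)^{-1}
\quad\text{on }\Omega,\label{Lder}\\
L_n(z)&=\sum_k\eps_k(z)+\tfrac12\{V_n(z,z)-\Gamma_n(z,z)\}+r_n(z),\label{Lexp}
\end{align}
where $\rE|r_n(z)|\le e^\kappa$, and $\rE|r_n(z)|\to0$ for each $z$.
\end{lemma}

\begin{proof}
Define
\[
L_n=\sum_k\big\{\log(1+\xi_k)-\log\det(\bI+\theta_k\bC_k\bG_k)
+\theta_k\tr\bC_k\bQ\big\}.
\]
The two logarithms mean $\int_0^1\xi_k(1+t\xi_k)^{-1}\md t$ and
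$\int_0^1\theta_k\tr\bC_k(\bG_k^{-1}+t\theta_k\bC_k)^{-1}\md t$, which are
analytic by Lemma~\ref{lem:bd}. By \eqref{den},
\[
\frac{\det\bP_k}{\det\bP_{k-1}}
=\frac{w_k}{\theta_k}\,\frac{1+\xi_k}{\det(\bI+\theta_k\bC_k\bG_k)} .
\]
Multiplying over $k$ and using \eqref{fix}, we get on $\Omega$
\[
e^{L_n}=\frac{\det\bP_N}{\det\bP_0}
\prod_{k=1}^N\frac{\theta_k}{w_k}\,e^{1-\theta_k/w_k}.
\]
Take logarithmic derivatives in $z$. That of $\det\bP_N$ is
$-\tr(\bF-z\bI)^{-1}$. That of $\det\bP_0$ is
$\sum_k(1-\theta_k/w_k)\theta_k'/\theta_k$, by \eqref{fix}. That of the product
is $\sum_k(1-\theta_k/w_k)(\theta_k'/\theta_k-w_k'/w_k)$. The terms with
$\theta_k'$ cancel, leaving $n_2(b-1)/z=p(g-1)/z$. This proves \eqref{Lder}.

By \eqref{res} and Lemma~\ref{lem:bd},
\begin{align*}
\log\det(\bI+\theta_k\bC_k\bG_k)-\theta_k\tr\bC_k\bQ
&=\delta_k-\tfrac12v_k(z,z)+O(\kappa p^{-2}),\\
\log(1+\xi_k)
&=\eps_k+\delta_k-\tfrac12\xi_k^2
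+\xi_k^2\int_0^1\frac{t^2\xi_k}{1+t\xi_k}\,\md t,
\end{align*}
and the last integral is at most $\kappa\min(1,|\xi_k|)$ in modulus. On
subtraction \emph{the term $\delta_k$ cancels}. The $k$th summand of $L_n$ is
therefore
\[
\eps_k-\tfrac12\eps_k^2+\tfrac12v_k(z,z)
+O\big(\kappa\{|\eps_k|^2\min(1,|\eps_k|)+|\eps_k\delta_k|+|\delta_k|^2
+p^{-2}\}\big).
\]
The sum of the errors has $L^1$ norm at most $e^\kappa$ and tending to zero, by
Lemma~\ref{lem:gr} and the uniform integrability of $p|\eps_k|^2$. The same is
true of $\sum_k(\eps_k^2-\rE_{k-1}\eps_k^2)$. Indeed, split $\eps_k^2$ according
to whether $p|\eps_k|^2\le t$. The bounded parts give a martingale of $L^2$ norm
$O(t/\sqrt p)$, and the rest is uniformly small in $L^1$ when $t$ is large.
\end{proof}

\subsection{The covariance}\label{sec:cov}

\begin{lemma}\label{lem:cov}
In probability, locally uniformly on $\mathbb D^2$, we have
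$\Gamma_n-(1+q)V_n\to\Xi$ and $e^{-V_n}\to\Phi$.
\end{lemma}

\begin{proof}
The functions are analytic with deterministic local bounds, hence equicontinuous.
So it suffices to treat fixed arguments $z\ne\hat z$. A hat denotes evaluation at
$\hat z$. Error terms are in $L^1$, uniformly in the indices.

In the real case $\bG_k$ is symmetric. So in both cases \eqref{qf} shows that
$\Gamma_n-(1+q)V_n$ equals
\[
\frac{\beta_xa\hat a}{n_1^2}\sum_{k\le n_1}\sum_i
(\bR\bG_k\bR)_{ii}(\bR\hat\bG_k\bR)_{ii}
+\frac{\beta_ya\hat a\,\omega\hat\omega}{n_2^2}\sum_{k>n_1}\sum_i
(\bG_k)_{ii}(\hat\bG_k)_{ii}.
\]
Lemma~\ref{lem:gr}, with $\bD$ of rank one, lets us replace $a\bG_k$ by
$(\bT-\omega\bI)^{-1}$. This gives the first limit.

For the second, let $\bD$ be $\bT$ or $\bI$, and put $\bZ=\hat\bG_k\bD\bG_k$. We
claim that
\begin{equation}\label{loo}
\bu_j^*\bZ\bu_j=\frac{\theta_j\hat\theta_j}{w_j\hat w_j}\tr\bC_j\bZ+o(1),
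\qquad j<k .
\end{equation}
Both sides are bounded in $L^2$, so it is enough to prove this in probability on
$\Omega_j$. There the matrix $\bG=(\bG_k^{-1}-w_j\bu_j\bu_j^*)^{-1}$ is bounded,
and
\[
\bu_j^*\bZ\bu_j=\frac{\bu_j^*\hat\bG\bD\bG\bu_j}
{(1+w_j\bu_j^*\bG\bu_j)(1+\hat w_j\bu_j^*\hat\bG\bu_j)}.
\]
As $\bG$, $\hat\bG$ and $\Omega_j$ are independent of $\bu_j$, each quadratic
form may be replaced by its trace against $\bC_j$. Since $\bG-\bG_k$ is bounded
and has rank at most one, restoring $\bG_k$ changes these traces by $O(1/p)$. By
Lemma~\ref{lem:gr} and \eqref{fix}, the factors of the denominator are then
$w_j/\theta_j+o(1)$ and $\hat w_j/\hat\theta_j+o(1)$. This proves \eqref{loo}.

Now set
\begin{gather*}
A_k=1+(a-1)\frac{\min(k,n_1)}{n_1},\qquad B_k=1+(b-1)\frac{(k-n_1)_+}{n_2},\\
U_1=\frac{a\hat a}p\tr\bT\bZ,\qquad U_0=\frac{a\hat a}p\tr\bZ,\qquad
\tau=\frac1p\tr\bD(\bT-\omega\bI)^{-1}.
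\end{gather*}
In the identities $\tr\bG_k^{-1}\bZ=\tr\bD\hat\bG_k$ and
$\tr\hat\bG_k^{-1}\bZ=\tr\bD\bG_k$, expand the left sides by \eqref{loo} and
apply Lemma~\ref{lem:gr} to the right sides. Since $zb=\omega a$, the result is
\[
\hat A_kU_1-\omega\hat B_kU_0=\hat\tau+o(1),\qquad
A_kU_1-\hat\omega B_kU_0=\tau+o(1).
\]
With $\Delta_k=\omega A_k\hat B_k-\hat\omega\hat A_kB_k$, elimination gives
\[
\Delta_kU_1=\omega\hat B_k\tau-\hat\omega B_k\hat\tau+o(1),\qquad
\Delta_kU_0=\hat A_k\tau-A_k\hat\tau+o(1).
\]
For $k\le n_1$ take $\bD=\bT$; then $v_k=pU_1/n_1^2$ and $p\tau/n_1=1-a$. For
$k>n_1$ take $\bD=\bI$; then $v_k=p\,\omega\hat\omega U_0/n_2^2$ and
$p\,\omega\tau/n_2=b-1$. In both cases the last display becomes
\[
\Delta_kv_k=\Delta_{k-1}-\Delta_k+o(1/p).
\]
Since $|v_k|\le C/p$, iteration gives $\Delta_0=e^{V_n}\Delta_N+o(1)$ on
$\Omega$. Finally, $\Delta_N=b\hat b(z-\hat z)$, and
$\Delta_0=\omega-\hat\omega$ has a non-zero limit. Hence $e^{-V_n}\to\Phi$.
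\end{proof}

\subsection{Test functions and completion of the proof}

Let $\mathbb B=\{|\Re z|<L-1,\ |\Im z|<1/2\}$. Apply Cauchy's formula on circles
of radius $\eta/2$ to Lemma~\ref{lem:log}. On $\mathbb B\setminus\R$ it gives
$\rE|r_n'(z)|\to0$ and $\rE|r_n'(z)|\le\exp(C\eta^{-r})$, for a fixed integer
$r\ge1$. We choose test functions that absorb this growth. Let $\mathcal D$
consist of all $\varphi\in C_c^\infty(\mathbb B)$ with
\[
\varphi(\bar z)=\overline{\varphi(z)},\qquad
\bar\partial\varphi(z)=O\big(\exp(-\eta^{-r-1})\big).
\]

\emph{The class $\mathcal D$ contains cutoffs.} That is, if $J\subset\R$ is
compact and $O\subset\mathbb B$ is an open neighborhood of $J$, then some
$\chi\in\mathcal D$ is supported in $O$, equals $1$ near $J$, and satisfies
$0\le\chi\le1$ on $\R$. To construct it, let $\phi$ be smooth, real, even, equal
to $1$ near $0$ and supported in $[-1/(r+2),1/(r+2)]$. For $z=x+\mi y$ put
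\[
e(z)=\phi(y/x)\exp(-z^{-r-2})\quad(x>0),\qquad e(z)=0\quad(x\le0).
\]
Where $e\neq0$ we have $\Re z^{-r-2}\ge|z|^{-r-2}\cos1$, so $e$ is smooth. Also
$\bar\partial e$ vanishes unless $|y|$ is comparable to $|z|$, so it obeys the
required bound. For $s<t$, the step function $e(z-s)/\{e(z-s)+e(t-z)\}$ obeys it
as well on a thin strip around $[-L,L]$. Cover $J$ by finitely many intervals
with disjoint closures in $O$. For each interval, multiply a rising step by a
falling one. Add these products and multiply by $\phi(y/\epsilon)$ with
$\epsilon$ small.

\begin{lemma}\label{lem:clt}
If $\varphi\in\mathcal D$ is analytic near $S_*$, then
\[
X_n(\varphi):=\sum_{j=1}^p\varphi(l_j)-p\int\varphi\,\md F_n
\Rightarrow\mathcal N\big(\mu_\varphi(\Pi),\nu_\varphi(\Pi)\big).
\]
If $\varphi$ equals one constant near $S_*$, then $X_n(\varphi)\to0$ in
probability.
\end{lemma}

\begin{proof}
For $u$ analytic on $\mathbb D$, put
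$\ell(u)=-\pi^{-1}\int\bar\partial\varphi(z)\,u'(z)\,\md^2z$. The Cauchy--Pompeiu
formula $\varphi(x)=\pi^{-1}\int\bar\partial\varphi(z)(x-z)^{-1}\md^2z$ and
Lemma~\ref{lem:log} give, on $\Omega$,
\begin{equation}\label{dec}
X_n(\varphi)=\ell(L_n)=\sum_k\ell(\eps_k)
+\tfrac12\ell\big(V_n(z,z)-\Gamma_n(z,z)\big)+\ell(r_n).
\end{equation}
If $u'$ is analytic off $S$, Green's formula gives
$\ell(u)=(2\pi\mi)^{-1}\oint_{\mathcal C}\varphi u'\,\md z$.

The last term of \eqref{dec} tends to zero in $L^1$ by dominated convergence. By
Lemma~\ref{lem:cov}, the derivatives of $V_n$ and $\Gamma_n$ converge in
probability to those of $-\log\Phi$ and $\Xi-(1+q)\log\Phi$, and they are bounded
by $\kappa(z_1)\kappa(z_2)$. So the middle term tends to $\mu_\varphi(\Pi)$, and
\[
\sum_k\rE_{k-1}\ell(\eps_k)^2=(\ell\otimes\ell)(\Gamma_n)\to\nu_\varphi(\Pi),
\]
both in $L^1$. Each $\ell(\eps_k)$ is real, because
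$\eps_k(\bar z)=\overline{\eps_k(z)}$. It is a centered quadratic form in the
$k$th observation, whose matrix depends only on the earlier ones and has
Frobenius norm $O(p^{-1/2})$. Thus \eqref{ui} gives the Lindeberg condition, and
the martingale CLT proves the first claim.

If $\varphi$ is constant near $S_*$, only winding numbers of $\Phi$ along
$\mathcal C$ can contribute to \eqref{mean} and \eqref{var}. That of
$\Phi(\cdot,z_2)$ is locally constant in $z_2$, so $\nu_\varphi=0$. That of
$\Phi(z,z)$ is zero, since this function has no zeros or poles off $S$ and tends
to $1-c_2$ at infinity. So $\mu_\varphi=0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm}]
By Lemma~\ref{lem:det}(ii), we can choose a cutoff $\chi$ for $S_*$ that is
supported where $f$ is analytic and to the left of all $\psi_k$. Then
$\chi f\in\mathcal D$. Choose a cutoff $\chi_0$ for $S_*$ supported in
$\{\chi=1\}$, and a cutoff $\chi_1$ for $\{\psi_1,\dots,\psi_K\}$ supported to
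the right of $\supp\chi$. The $F_n$ are carried by a fixed compact set, so
Lemma~\ref{lem:det}(iii) gives, for large $p$,
\begin{gather*}
p\int\chi_0\,\md F_n=p-M,\qquad p\int\chi_1\,\md F_n=M,\\
p\int f\,\md F_n=p\int\chi f\,\md F_n+\sum_{k=1}^Km_kf(\psi_k)+o(1).
\end{gather*}
By Lemma~\ref{lem:clt}, $X_n(\chi_0)$ and $X_n(\chi_1)$ tend to zero in
probability. Hence, with probability tending to one, at least $p-M$ eigenvalues
of $\bF$ lie in $\supp\chi_0$ and at least $M$ lie in $\supp\chi_1$. This
accounts for all of them, so $\sum_{j>M}f(l_j)=\sum_{j=1}^p(\chi f)(l_j)$.
Therefore $W_n-X_n(\chi f)\to0$ in probability, and Lemma~\ref{lem:clt} gives the
first assertion.

For large $p$, $\omega(\mathcal C)$ stays at a positive distance from the
spectrum of $\bT$. So $\Pi_n\to\Pi$ implies $\mu_f(\Pi_n)\to\mu_f(\Pi)$ and
$\nu_f(\Pi_n)\to\nu_f(\Pi)$. The second assertion follows by passing to
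subsequences.
\end{proof}

\section{Proofs of Corollary \ref{cor} and Remark \ref{rem}}\label{appB}

\begin{proof}[Proof of Corollary \ref{cor}]
Every limit point $\Pi$ of $\Pi_n$ has marginals $H$. Since
$\omega/(t-\omega)=t/(t-\omega)-1$,
\[
\Xi=(\beta_xc_1+\beta_yc_2)\int\frac{st\,\md\Pi}{(s-\omega_1)(t-\omega_2)}
+\beta_yc_2\{1-g(z_1)-g(z_2)\}.
\]
Moreover, $\int(s-t)^2\md\Pi_n=2p^{-1}\sum_{i\ne j}|\bT_{ij}|^2$. Under
\eqref{cond}, therefore, either $\Xi$ does not depend on $\Pi$, or $\Pi$ is
carried by the diagonal. Theorem~\ref{thm} then gives the first claim. For
$f(x)=x$, take residues at infinity, where $\omega\sim(1-c_2)z$, to obtain
\begin{equation}\label{gap}
\nu_f(\Pi)-\nu_{f,H}
=-\frac{\beta_xc_1+\beta_yc_2}{2(1-c_2)^2}\int(s-t)^2\,\md\Pi .
\end{equation}
If \eqref{cond} fails, this is non-zero for some limit point $\Pi$.
\end{proof}

\begin{proof}[Proof of Remark \ref{rem}]
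Take $\Pi$ diagonal. We have
\[
-\frac{\partial^2\log\Phi}{\partial z_1\partial z_2}
=\frac{\omega'(z_1)\omega'(z_2)}{(\omega_1-\omega_2)^2}-\frac1{(z_1-z_2)^2},
\]
and the last term contributes nothing on nested disjoint contours. This gives the
first term of the variance in \cite{WJ}. Substituting the functions $h_{v_1}$ and
$h_{v_2}$ defined there turns the other two terms into the contribution of $\Xi$.

For the mean, put
$\Lambda=1-c_2\int\omega^2(t-\omega)^{-2}\md H=b-c_2\omega g_H'(\omega)$. By
\eqref{dpsi}, the two expressions under the logarithms in \cite{WJ} have product
\[
(h^2\Lambda-c_1b^2)/c_2=ab-h^2\omega g_H'(\omega)=b^2\psi'(\omega)=\Phi(z,z).
\]
Using $\underline m\,m_0=b$ and $\underline m'=\Lambda\omega'/\omega^2$, the two
fourth-moment terms printed there add up to
\[
\frac1{2\pi\mi}\oint f(z)\int\frac{\beta_xc_1t^2+\beta_yc_2\,\omega t}
{(t-\omega)^3}\,\md H(t)\,\md\omega(z)=\frac1{4\pi\mi}\oint f(z)\,\md\Xi(z,z).
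\]
Reversing the signs of $h_{m_1}$ and $h_{m_2}$ therefore gives \eqref{mean}.
\end{proof}

\end{document}
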